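\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bc}{\mathbf c}
\newcommand{\tR}{\mathtt R}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title[High-precision evaluation of the M/G/$r$ queue]{High-precision evaluation of the M/G/$r$ queue, with or without random resetting, is \#P-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the first-come first-served M/G/$r$ queue that is emptied with probability $q$ at each arrival time. The case $q=0$ is the classical M/G/$r$ queue. For every fixed rational $q\in[0,1)$, we prove that computing the stationary mean waiting time, or the delay probability, to $b$ binary places is \#P-hard. This holds when $r$, $b$ and the integer service times are all written in unary. It remains true when the traffic intensity is confined to any fixed open subinterval of $(0,1)$ and the service times differ by at most any fixed factor greater than one. Hence, unless $\mathrm{FP}=\#\mathrm P$, neither quantity has a formula that can be evaluated in time polynomial in the size of the data and the number of digits.

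Without the restriction on the traffic intensity, we prove the same hardness for mixtures of Erlang distributions, and for every fixed $r\ge2$ when the service times are written in binary. The results concern high precision and do not rule out approximation to a fixed accuracy.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

In this paper we ask how far exact analysis can go for first-come first-served (FCFS) queues with several servers, with or without random resetting. Our starting point is the work of Huang, Pang, Stuhl and Suhov \cite{HPSS}. For the M/M/$r$ queue with resetting they obtain an extension of the Erlang C formula, which consists of finite sums and one square root. For the GI/GI/$r$ queue that is emptied with probability $q$ at each arrival, they express the stationary distribution as a series in the iterates of the Kiefer--Wolfowitz operator. The $n$th term of this series is an integral over $n$ interarrival times and $n$ service times. With one server, Spitzer's identity \cite{Spitzer} reduces the series to the one-dimensional distributions of a random walk. One would like a comparable reduction for $r$ servers. For Poisson arrivals and $q=0$, this is the long-standing problem of solving the M/G/$r$ queue; see \cite{Kingman}.

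We show that there is a computational obstruction. The Erlang C formula, its extension in \cite{HPSS}, and the Pollaczek--Khinchine formula for the mean all deliver $b$ binary places in time polynomial in $b$ and in the size of the data. A formula with this property for the mean waiting time or the delay probability of the M/G/$r$ queue would count the Hamiltonian cycles of a graph in polynomial time. In particular, it would imply $\mathrm P=\mathrm{NP}$.

We start with integer service times. Theorem~\ref{thm-main} states that, for every fixed rational $q\in[0,1)$, computing either quantity to $b$ binary places is \#P-hard, even when $r$, $b$ and the service times are written in unary. The traffic intensity may be confined to any fixed open subinterval of $(0,1)$. The service times may be required to lie within any fixed factor $1+\varepsilon$ of each other, so the difficulty appears arbitrarily close to the solved M/D/$r$ model.

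We next treat two other input formats, now without a restriction on the traffic intensity. Theorem~\ref{thm-PH} gives hardness for mixtures of Erlang distributions, and hence for the M/PH/$r$ queue with $r$ part of the input. Theorem~\ref{thm-fixed} gives hardness for each fixed $r\ge2$ when the service times are written in binary. In that format the classical mean waiting time is elementary for one server and \#P-hard for two.

The proofs use the series of \cite{HPSS}. Its $n$th increment is a polynomial in the service distribution, so it can be isolated and then evaluated at signed measures. When the signed measure is built from second differences, only those schedules survive to leading order in which all servers start together, never idle, and finish together. Such a schedule is weighted by the volume of the arrival times that keep the servers supplied. One coefficient of the resulting sum contains the product of the gaps between consecutive groups of service completions. This product vanishes when two groups encode the same vertex of a graph, which is how a queue with i.i.d.\ input can detect a Hamiltonian cycle.

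\medskip
{\it A review of the literature.}
The basic recursion is due to Kiefer and Wolfowitz \cite{KW}. The M/D/$r$ queue was solved in the 1930s; see \cite{Crommelin}. For general service times, Pollaczek \cite{Pollaczek} and de Smit \cite{deSmit} reduced the problem to a system of integral equations. For phase-type service with $m$ phases, matrix-analytic methods work with matrices of order $\binom{m+r-1}{r}$ \cite{RL}. Theorem~\ref{thm-PH} shows that, unless $\mathrm{FP}=\#\mathrm P$, no method is polynomial in $m$, $r$ and the number of digits simultaneously. Gupta, Harchol-Balter, Dai and Zwart \cite{GHDZ} showed that two moments of the service time do not determine the mean waiting time even approximately. Their obstruction is a lack of information, whereas here the whole distribution is given.

The closest complexity results known to us concern networks: \#P-completeness for loss networks \cite{LMK}, EXP-completeness of optimal network control \cite{PT}, and undecidability for stationary distributions of constrained random walks \cite{Gamarnik}. In those works the computation is encoded in the routes or in the transition rules. To our knowledge, no hardness result was known for the M/G/$r$ queue.

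Several of our tools are standard. Expansions in the arrival rate are developed in \cite{BS,RS}. Polynomial interpolation is a basic device in counting reductions \cite{Valiant1,Valiant2}, and stepwise analytic continuation is familiar in the complexity theory of real functions \cite{Ko}. The polytope of arrival times that appears below is that of Stanley and Pitman \cite{SP}.

\medskip
{\it Organization of the paper.}
Section~\ref{sec-main} treats integer service times and contains the main reduction. Phase-type service is treated in Section~\ref{sec-PH}, and a fixed number of servers in Section~\ref{sec-fixed}. Section~\ref{sec-conc} has concluding remarks. Two technical lemmas are proved in the Appendix, Section~\ref{sec-app}.

\section{The M/G/$r$ queue with random resetting}\label{sec-main}

Jobs arrive in a Poisson process of rate $\lambda$ and are served by $r$ servers in FCFS order. The service times are i.i.d.\ with law $B$ and are independent of the arrivals. The traffic intensity is $\rho=\lambda r^{-1}\int x\,B(dx)$. Just before each arrival, independently of everything else, the system is emptied with probability $q$. Let $W^\tR$ be the smallest entry of the stationary workload vector seen by an arrival, as in \cite[Section 5]{HPSS}. For $q=0$ we require $\rho<1$, and $W^\tR$ is the usual stationary waiting time.

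Throughout, a rational $q\in[0,1)$ and an index $\nu\in\{0,1\}$ are fixed. We put
\[
\varphi(x)=x^\nu\,\one\{x>0\},\qquad f=f(r,\lambda,B)=\E\,\varphi(W^\tR).
\]
Thus $f$ is the delay probability if $\nu=0$ and the mean waiting time if $\nu=1$. To compute a number \emph{to $b$ bits} means to output a rational within $2^{-b}$ of it. The integers $r$ and $b$ are always written in unary, and rational numbers in binary. A problem is \emph{\#P-hard} if every function in \#P can be computed in polynomial time with an oracle for it. We write $2^{\poly}$ for a quantity whose logarithm is bounded by a polynomial in the length of the input under discussion.

\subsection{Main result}

\begin{theorem}\label{thm-main}
Fix a nonempty open interval $I\subset(0,1)$ and $\varepsilon>0$. The following problem is \#P-hard: given $r$, $b$, a rational $\lambda$, and a law $B$ on $\{1,\dots,D\}$ specified by the list of its $D$ rational probabilities, compute $f(r,\lambda,B)$ to $b$ bits. It is \#P-hard even on instances in which $\rho\in I$ and the largest point in the support of $B$ is at most $1+\varepsilon$ times the smallest.
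\end{theorem}

\begin{remark}
Suppose instead that jobs arrive at rate $\lambda'$ and that resettings form an independent Poisson process of rate $\kappa$, as in \cite[Section 2]{HPSS}. Looking backwards from an arrival, one sees the model above with $\lambda=\lambda'+\kappa$ and $q=\kappa/\lambda$. So the delay probability under Poisson resetting, with $\kappa$ part of the input, is \#P-hard as well.
\end{remark}

The proof occupies the rest of this section.

\subsection{One term of the series}

Consider $n$ jobs that arrive to an empty system at times $t_1<\dots<t_n<0$, with service times $V=(V_1,\dots,V_n)$. Write $|V|=\sum_jV_j$. The starting times $s_j$ and completion times $d_j=s_j+V_j$ satisfy $s_j=t_j$ for $j\le r$, and
\begin{equation}\label{eq-rec}
s_j=\max\{t_j,\ \text{the $r$th largest of }d_1,\dots,d_{j-1}\},\qquad j>r.
\end{equation}
Let $F$ be the $r$th largest of $d_1,\dots,d_n$, with $F=-\infty$ and $\varphi(F)=0$ if $n<r$. A job arriving at time $0$ waits for a time $F^+$. Let $F'$ be the same quantity with job $1$ deleted, and put
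\[
\Delta(t,V)=\varphi(F)-\varphi(F').
\]
Deleting a job delays nobody. If the system is empty at some time in $(t_1,0]$, the deletion has no effect afterwards. Otherwise some server works throughout $(t_1,0]$. Therefore
\begin{equation}\label{eq-Delta}
0\le\Delta(t,V)\le|V|^\nu\,\one\{-t_1\le|V|\}.
\end{equation}

By \cite[Theorem 5.1]{HPSS}, $W^\tR$ is distributed as the waiting time of a job that has a random number of predecessors, this number being at least $n$ with probability $(1-q)^n$. For $q=0$ the corresponding statement is the convergence theorem of \cite{KW}. Summation by parts gives
\begin{equation}\label{eq-series}
f=\sum_{n\ge1}(1-q)^na_n,\qquad
a_n=\lambda^n\iint e^{\lambda t_1}\Delta(t,V)\,dt\,B^{\otimes n}(dV).
\end{equation}
Integrals in $t$ are over $t_1<\dots<t_n<0$ unless further restricted. Define
\begin{equation}\label{eq-Phi}
\Phi(V)=\int\Delta(t,V)\,dt=\int(-t_n)^\nu\big(\one\{F>0\}-\one\{F'>0\}\big)\,dt.
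\end{equation}
For $\nu=1$, the second form follows by writing $F^+=\int_0^\infty\one\{F>x\}\,dx$ and shifting all arrival times by $-x$. The function $\Phi$ is homogeneous of degree $n+\nu$, and $0\le\Phi(V)\le|V|^{n+\nu}/n!$. For a signed measure $\beta$ on $(0,\infty)$ with an exponential moment, put
\[
\Lambda_n(\beta)=\int\Phi\,d\beta^{\otimes n}.
\]

The following three lemmas allow us to compute $\Lambda_n(\beta)$ exactly from approximate values of $f$. The proofs of the last two are in the Appendix.

\begin{lemma}\label{lem-extract}
Let $\beta=\sum_{i=1}^kw_iB_i$, where the $w_i$ are rationals with sum zero and the $B_i$ are probability laws with $\int e^{x/D}B_i(dx)\le e$ for an integer $D\ge1$. Suppose that an oracle computes $f$ for rational mixtures of the $B_i$ and rational $\lambda\le1/D$. Then $\Lambda_n(\beta)$ can be computed to $b$ bits in time polynomial in $r,n,b,\log D$ and the length of $(w_i)$.
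\end{lemma}

\begin{lemma}\label{lem-poly}
Let $v$ be a vector of $n$ positive integers, let $\xi\in[-1,1]^n$, and put $\eta_0=1/(4n^2)$. On $[0,\eta_0]$, the function $\eta\mapsto\Phi(v+\eta\xi)$ is a polynomial of degree at most $n+1$. Moreover, $(n+1)!\,\Phi(v)$ is an integer.
\end{lemma}

\begin{lemma}\label{lem-load}
For every nonempty open interval $I\subset(0,1)$ there are $\varepsilon_0>0$ and $r_0$ with the following property. Let $r\ge r_0$, and let $B$ be supported on the integers in $[D/(1+\varepsilon_0),D]$. Given an oracle for $f(r,\cdot,B)$ restricted to $\rho\in I$, one can compute $f(r,\lambda,B)$ to $b$ bits in polynomial time for every rational $\lambda\le1/D$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem-extract}]
Let $\delta^{-1}=nk(1+\max_i|w_i|)$. For $x=0,1,\dots,n$, the measure $B^{(x)}=k^{-1}\sum_iB_i+x\delta\beta$ is a mixture of the $B_i$. Under this law, the sum of $j$ service times has $p$th moment at most $p!\,D^pe^j$. By \eqref{eq-Delta},
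\[
0\le a_j\le(j+1)D(e\lambda D)^j.
\]
Also, $a_j$ is a polynomial in $x$ of degree at most $j$. The $n$th difference in $x$ therefore removes the terms $j<n$ of \eqref{eq-series}, and it replaces $B^{\otimes n}$ by $n!\,\delta^n\beta^{\otimes n}$ in the term $j=n$. On the support of $\Delta$ we have $|e^{\lambda t_1}-1|\le\lambda|V|$. Hence, for $\lambda\le1/(2eD)$,
\[
\bigg|\frac{1}{n!\,(\delta\lambda(1-q))^n}\sum_{x=0}^n(-1)^{n-x}\binom nx f(r,\lambda,B^{(x)})-\Lambda_n(\beta)\bigg|\le\lambda\,2^{\poly},
\]
where the factor $2^{\poly}$ does not depend on $\lambda$. Take $\lambda$ to be a sufficiently small power of $1/2$. Its length and the precision required from the oracle are both polynomial.
\end{proof}

\subsection{Second differences and packings}

Put $\sigma(\pm1)=1$ and $\sigma(0)=-2$. Summation against $\sigma$ annihilates affine functions. For a finitely supported function $w$ on the positive integers and $0<\eta<1$, let
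\[
\beta_\eta=\sum_vw(v)\,(\delta_{v-\eta}-2\delta_v+\delta_{v+\eta}),
\]
where $\delta_x$ is the unit mass at $x$. Define piecewise linear functions by
\[
\psi_1(y)=(1-|y|)^+,\qquad\psi_{k+1}(y)=\sum_{\xi\in\{-1,0,1\}}\sigma(\xi)\psi_k(y+\xi).
\]

A \emph{chain} is a nonempty finite sequence of positive integers. It lists the lengths of the jobs done by one server. Its \emph{total} is the sum of its entries, and its \emph{nodes} are its partial sums other than $0$ and the total. A \emph{packing} $\bc$ is an ordered $r$-tuple of chains with a common total $\ell$ and with $n$ entries altogether. Let $k_1,\dots,k_r$ be the numbers of entries in its chains, let $w(\bc)$ be the product of $w$ over all $n$ entries, and let $y_1\le\dots\le y_{n-r}$ be all the nodes, with multiplicity. Put
\begin{equation}\label{eq-Vol}
\Vol(\bc)=\int_{0<\tau_2<\dots<\tau_{n-r}}\one\{\tau_j<y_j\text{ for }2\le j\le n-r\}\,(\ell-\tau_{n-r})^\nu\,d\tau
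\end{equation}
and
\[
Z_n(w)=\sum_{\bc}w(\bc)\Vol(\bc)\int_\RR\prod_{i=1}^r\psi_{k_i}(y)\,dy.
\]
The sum is over the packings of all totals, and it has finitely many nonzero terms.

\begin{prop}\label{prop-pack}
Let $r\ge2$ and $n\ge r+2$. As $\eta\downarrow0$,
\[
\Lambda_n(\beta_\eta)=\frac{\eta^{r+1}}{r!}\,Z_n(w)+O(\eta^{r+2}).
\]
\end{prop}

\begin{proof}
The implied constants may depend on $n$ and $w$.

\emph{Step 1: the first $r$ jobs.}
Let $T=n(1+\max\operatorname{supp}w)$. In the second form of \eqref{eq-Phi} we may restrict to $t_1>-2T$ and $t_{r+1}>-T$, because the integrand vanishes elsewhere. The term with $F'$ then integrates to zero against $\beta_\eta(dV_1)$.

Put $a=t_{r+1}$. The indicator $\one\{F>0\}$ depends on the first $r$ jobs only through $d_1,\dots,d_r$, and it is symmetric in these. So we may integrate $(t_1,\dots,t_r)$ over $(-2T,a)^r$ and divide by $r!$. As a function of one such $d_i$, the indicator is constant on $(-\infty,a)$. Any bounded function $G$ with this property satisfies, for $v\in\operatorname{supp}w$,
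\[
\int_{-2T}^a\sum_\xi\sigma(\xi)G(t+v+\eta\xi)\,dt=\eta\int_{-1}^1\operatorname{sgn}(x)\,G(a+v+\eta x)\,dx.
\]
Applying this $r$ times, we obtain
\begin{equation}\label{eq-step1}
\Lambda_n(\beta_\eta)=\frac{\eta^r}{r!}\sum_{v_1,\dots,v_n}\prod_{j=1}^nw(v_j)
\int(-t_n)^\nu\int_{[-1,1]^r}\prod_{i=1}^r\operatorname{sgn}(x_i)\;J\;dx\,dt_{r+1}\cdots dt_n.
\end{equation}
Here $-T<t_{r+1}<\dots<t_n<0$,
\[
J=\sum_{\xi_{r+1},\dots,\xi_n}\ \prod_{j>r}\sigma(\xi_j)\,\one\{F>0\},
\]
and \eqref{eq-rec} is run with $d_i=a+v_i+\eta x_i$ for $i\le r$ and $V_j=v_j+\eta\xi_j$ for $j>r$.

\emph{Step 2: if $J\ne0$, then for every $\xi$ and every $j>r$, the time $s_j$ is within $4n\eta$ of an integer.}
Fix $j>r$. Since $J\neq0$, there is a choice of the other $\xi$'s for which $\one\{F>0\}$ is not constant in $\xi_j$. Keep this choice and let $V_j$ range over $[v_j-\eta,v_j+\eta]$. The function $F$ is $1$-Lipschitz in $V_j$, so $|F|\le2\eta$ on this range.

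Each maximum or order statistic in \eqref{eq-rec} equals one of its arguments. Tracing these arguments backwards expresses $F$ as an arrival time, or one of $d_1,\dots,d_r$, plus the service times of a sequence of jobs, each of which starts when the preceding one ends. If this sequence never contained $j$, then $F$ would take finitely many values as $V_j$ varies, and by continuity it would be constant. So for some $V_j$, the number $F$ equals $s_j$ plus a sum of service times. Since $s_j$ does not depend on $V_j$, it is within $(n+2)\eta$ of an integer. Changing $\xi$ moves $s_j$ by at most $2n\eta$, which proves the claim.

\emph{Step 3: removing idle periods.}
We have $s_{r+1}=\min_{i\le r}d_i$. By Step 2, we may therefore restrict \eqref{eq-step1} to
\[
a=-\ell+\eta y,\qquad\ell\text{ an integer},\quad|y|\le5n.
\]
This yields one more factor $\eta$. Consequently, the arrival vectors in which some $t_j$ with $j\ge r+2$ is within $6n\eta$ of an integer contribute $O(\eta^{r+2})$. This covers the case $\ell=0$. Consider the other arrival vectors.

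Let $\hat s_j$ and $\hat F$ be the values of $s_j$ and $F$ when all the jobs $j>r$ are available at time $a$. Each $\hat s_j$ is within $6n\eta$ of the integer $s_j^*$ obtained by setting $\eta=0$, which depends only on $\ell$ and $v$. If $t_j<s_j^*$ for all $j\ge r+2$, then $s_j=\hat s_j$ for all $j>r$, and $F=\hat F$. Otherwise the first $j$ that violates this condition has $s_j=t_j$, and $J=0$ by Step 2.

Thus, with an error $O(\eta^{r+2})$ in \eqref{eq-step1}, we may replace $F$ by $\hat F$ and replace the integral over $t_{r+2},\dots,t_n$ by the factor
\begin{equation}\label{eq-factor}
\int_{-\ell<t_{r+2}<\dots<t_n<0}\one\{t_j<s_j^*\text{ for all }j\ge r+2\}\,(-t_n)^\nu\,dt.
\end{equation}
We may also replace $\one\{\hat F>0\}$ by $\one\{\hat s_n\le0<\hat F\}$. Indeed, their difference is $\one\{\hat s_n>0\}$, which does not depend on $\xi_n$.

\emph{Step 4: from a list of jobs to chains.}
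For almost every $x$, no two servers complete a job simultaneously. The schedule $\hat s$ then distributes the list $(v_j,\xi_j)_{j>r}$ among the servers without ties. The lists with $\hat s_n\le0<\hat F$ correspond bijectively to the $r$-tuples of job sequences, with $n$ jobs in all and with the given first jobs, in which the last job of every server starts by time $0$ and ends after time $0$. The inverse map merges the sequences in order of starting times.

Under this bijection the numbers $s_j^*+\ell$ are the nodes of the $r$ chains formed by the $v$'s. In particular \eqref{eq-factor} depends only on $\ell$ and these chains. Hence the sum over $\xi$ and the integral over $x$ factorize over the servers.

Consider a server whose chain has $k$ entries. If its total differs from $\ell$, then its indicator does not depend on the variable of its last job, which is $x_i$ if $k=1$ and one of the $\xi$'s otherwise. Its factor is then zero. If its total is $\ell$, its factor is
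\[
\int_{-1}^1\operatorname{sgn}(x)\sum_{\xi_2,\dots,\xi_k}\prod_{j=2}^k\sigma(\xi_j)\,\one\{y+x+\xi_2+\dots+\xi_k>0\}\,dx=\psi_k(y).
\]
So only packings remain, and for a packing \eqref{eq-factor} equals $\Vol(\bc)$. Since $\psi_k$ is supported in $[-k,k]$, integration over $|y|\le5n$ completes the proof.
\end{proof}

By Lemma~\ref{lem-poly}, $\Lambda_n(\beta_\eta)$ is a polynomial in $\eta\le\eta_0$. Proposition~\ref{prop-pack} therefore identifies one of its coefficients exactly:
\begin{equation}\label{eq-coeff}
Z_n(w)=r!\,[\eta^{r+1}]\,\Lambda_n(\beta_\eta).
\end{equation}
This coefficient is found by interpolation at the points $\eta=1/K$ for $K=4n^2,\dots,4n^2+n+1$. By homogeneity, $\Lambda_n(\beta_{1/K})$ is $K^{-n-\nu}$ times the value of $\Lambda_n$ at the integer-supported measure
\begin{equation}\label{eq-integer}
\sum_vw(v)\,(\delta_{Kv-1}-2\delta_{Kv}+\delta_{Kv+1}).
\end{equation}

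\subsection{From packings to Hamiltonian cycles}\label{sec-ham}

Let $\mathcal G$ be a simple bipartite graph in which both parts are labeled $1,\dots,h$, with $h\ge2$. Fix an integer $A\ge10^5$, and put
\[
r=2h,\qquad n=3r,\qquad N=r+1,\qquad H=100h^2.
\]
The construction has four integer parameters:
\[
m,m'\in\{1,\dots,N\},\qquad R\ge40,\qquad S\ge10N^3R.
\]
We use the following labels: a left vertex $i$, a right vertex $j$, numbers $u,u'\in\{1,\dots,m\}$ and $u''\in\{1,\dots,m'\}$, and \emph{fine labels} $\alpha_1,\alpha_2,\alpha_3\in\{-1,0,1\}$. The function $w$ is supported on the lengths $Sp+Rz+o$ of the following three types:
\[
\begin{array}{c|c|c|c|c}
\text{type}&p&z&o&w\\ \hline
1&HA+i&u+N^2u''&\alpha_3+9\alpha_2&\sigma(\alpha_2)\sigma(\alpha_3)\\
2&H(A+1)-i-hj&-u-Nu'&-\alpha_3-3\alpha_1&1\\
3&H(A+3)+hj&Nu'-N^2u''&3\alpha_1-9\alpha_2&\sigma(\alpha_1)
\end{array}
\]
In type $2$ we require that $ij$ be an edge of $\mathcal G$. Otherwise the labels range freely. A length determines its type and the labels in its row. Note that $\alpha_k$ occurs in exactly the two types other than $k$.

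Put $P=H(3A+4)$ and $\ell=SP$. Each length, divided by $SH$, is within $0.03$ of $A$, $A+1$ or $A+3$, according to its type. So a chain of total $\ell$ with entries in $\operatorname{supp}w$ has exactly one entry of each type. Comparing the scales $S$, $R$ and $1$ in turn shows that three such entries have total $\ell$ if and only if every label takes the same value in the two entries in which it occurs. Hence a chain of total $\ell$ is specified by an edge $ij$, labels $u,u',u''$, fine labels, and one of the six orders of the types. Its weight is $\sigma(\alpha_1)\sigma(\alpha_2)\sigma(\alpha_3)$. Define
\[
Y(S,R,m,m')=\sum_{\bc\text{ of total }\ell}w(\bc)\Vol(\bc).
\]

\begin{prop}\label{prop-ham}
For fixed $m,m'$, the function $Y$ is a polynomial in $(S,R)$ of degree at most $2r$. Its coefficient of $S^{r-1+\nu}R^0$ is a polynomial in $(m,m')$ of degree at most $r$ in each variable. In the latter polynomial, the coefficient of $m^rm'$ is the number of Hamiltonian cycles of $\mathcal G$, multiplied by a positive constant that depends only on $h$, $A$ and $\nu$.
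\end{prop}

\begin{proof}
A chain has two nodes. The first is the length of its first job, and the second is $\ell$ minus the length of its last job. Each node inherits the type of that job, so the two nodes have different types. In this way a node is written as $Sp+Rz+o$, where for a second node $(p,z,o)$ in the table is replaced by $(P-p,-z,-o)$. We call $p$ its \emph{site}, $z$ its \emph{address}, $o$ its \emph{offset}, and the interval $Sp+Rz+[-15,15]$ its \emph{block}.

We have $|o|\le12$. Distinct blocks are disjoint, lie in $(0,\ell)$, and are ordered lexicographically by $(p,z)$. The site of a node determines whether it is a first or second node, its type, and its vertex or edge. Given the site, the address records $(u,u'')$, $(u,u')$ or $(u',u'')$, for types $1$, $2$ or $3$ respectively.

Every node has a \emph{private} fine label, which moves that node affinely and moves no other node. If the other node of the same chain has type $k$, the private label is the label $\alpha_k$ of that chain.

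A \emph{skeleton} is a choice, for each of the $r$ chains, of all its data except the fine labels. Fix a skeleton. Suppose that its $2r$ nodes occupy $C$ blocks, which from left to right have sites $p_1\le\dots\le p_C$ and contain $n_1,\dots,n_C$ nodes. We compute its contribution to $Y$ by summing over the fine labels.

\emph{Step 1: skeletons with $C>r$.}
Call the $2r-1$ integration variables in \eqref{eq-Vol} \emph{arrivals}. Up to a null set, the constraint says that at every time the number of nodes so far is at most one more than the number of arrivals so far. Split the integral according to the number of arrivals in each occupied block and in each gap that precedes an occupied block. There are no arrivals after the last block. The constraint depends only on these numbers and on the relative positions of the nodes and arrivals inside the blocks.

A gap of length $g$ with $k$ arrivals has volume $g^k/k!$, and $g$ is affine in $(S,R)$. If $\nu=1$, the factor $\ell-\tau_{2r}$, averaged over the arrivals in the gaps, is also affine in $(S,R)$. So each term is a polynomial in $(S,R)$ whose degree is at most $\nu$ plus the number of arrivals in gaps. This proves the first assertion.

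If an occupied block contains no arrival, the integrand does not depend on the private label of a node in that block, and the sum over this label is zero. Hence the contribution of the skeleton has degree at most $2r-1-C+\nu$. Skeletons with $C>r$ thus contribute nothing to the coefficient of $S^{r-1+\nu}$.

\emph{Step 2: skeletons with $C<r$.}
Put two skeletons in the same class if they have the same edges and orders, and if their $r$ labels $u$ have the same pattern of equalities and inequalities, and likewise their labels $u'$ and their labels $u''$. Within a class, the sites, the grouping of nodes into blocks and the order of the blocks are the same. So the contributions at $R=0$ are the same. If $k,k',k''$ are the numbers of distinct values of $u,u',u''$, the class has $\binom mk\binom m{k'}\binom{m'}{k''}$ members.

We claim that $k+k'\le C$. Every value of $u$ or $u'$ that occurs is recorded by an occupied block, because the two nodes of a chain have different types. A block of type $1$ or $3$ records one such value. A block of type $2$ records two, but at least one of them is also recorded by a block of type $1$ or $3$, namely by the other block of any chain that passes through it. The claim follows.

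Since only $C\le r$ matters and $k''\le r$, this proves the second assertion. It also shows that skeletons with $C<r$ contribute nothing to the coefficient of $m^r$.

\emph{Step 3: skeletons with $C=r$.}
By Step 1, a term that contributes to the coefficient of $S^{r-1+\nu}$ has exactly one arrival in each occupied block. Let $x_c\in[-15,15]$ be the position of this arrival relative to the center of block $c$. For a node $y$ in that block, let $X_y$ be the indicator that its offset is less than $x_c$. Let $Q_c$ be one plus the number of arrivals before block $c$, minus the number of nodes before block $c$. The constraint is a product over the blocks, in which block $c$ has the factor
\[
\begin{cases}
1,&Q_c\ge n_c,\\
1-\prod_{y\text{ in block }c}X_y,&Q_c=n_c-1,\\
0,&Q_c\le n_c-2.
\end{cases}
\]
Expand the product. A monomial that omits some $X_y$ vanishes on summation over the private label of $y$. So we need $Q_c=n_c-1$ for every $c$, and only the product of all the $X_y$ survives, with sign $(-1)^r=1$. Its sum over the fine labels is a product of one factor for each chain. A chain with nodes in blocks $c<c'$ has the factor
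\[
\Gamma(x_c,x_{c'})=\sum_{\alpha_1,\alpha_2,\alpha_3}\sigma(\alpha_1)\sigma(\alpha_2)\sigma(\alpha_3)\,\one\{o<x_c\}\,\one\{o'<x_{c'}\},
\]
where $o,o'$ are the offsets of its two nodes. The kernel $\Gamma$ depends only on the order of the chain.

We are taking the coefficient of highest degree in $S$, so no other factor depends on the $x_c$. If $n_c=1$, integration over $x_c$ produces $15-o$, where $o$ is the offset of the single node in block $c$. This is affine in the private label of that node, and the sum vanishes. So we need $n_c\ge2$ for every $c$. Since $\sum_cn_c=2r$, all $n_c$ equal $2$. The conditions $Q_c=1$ now say that the first gap contains no arrival and that every other gap contains exactly one. The coefficient of $S^{r-1+\nu}$ is therefore
\begin{equation}\label{eq-top}
(P-p_r)^\nu\prod_{c=1}^{r-1}(p_{c+1}-p_c)\int_{[-15,15]^r}\prod_{\text{chains}}\Gamma(x_c,x_{c'})\,dx.
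\end{equation}
It vanishes unless the $r$ sites are distinct, and it does not depend on the addresses.

\emph{Step 4: counting the labels.}
It remains to consider the choices of edges and orders for which there are $r$ occupied sites, each with exactly two nodes. Regard the chains as edges between these sites. They form a disjoint union of cycles. The only condition on the labels $u,u',u''$ is that the two nodes at each site have the same address. Along a cycle, the label $u$ may change only at sites of type $3$, the label $u'$ only at sites of type $1$, and the label $u''$ only at sites of type $2$. A cycle with $e_k$ sites of type $k$ therefore has
\[
m^{\max(e_3,1)+\max(e_1,1)}\,(m')^{\max(e_2,1)}
\]
labelings.

The exponent of $m'$ is $1$ only if there is a single cycle and $e_2\le1$. Adjacent sites have different types and $r\ge4$, so in this case $e_1,e_3\ge1$ and the exponent of $m$ is $r-e_2$. Thus the monomial $m^rm'$ selects exactly the single cycles with no site of type $2$.

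In such a cycle, either all chains have order $(1,2,3)$ or all have order $(3,2,1)$, because these two orders use disjoint sets of sites. In either case the $2h$ distinct sites correspond to all the vertices of $\mathcal G$, and the chains form a Hamiltonian cycle. Conversely, for each of the two orders, each Hamiltonian cycle arises in exactly $r!$ ways.

For a given order, the factor in front of the integral in \eqref{eq-top} is positive and does not depend on $\mathcal G$ or on the cycle. The integral equals $\operatorname{tr}\big((\Gamma\Gamma^*)^h\big)$, with $\Gamma$ regarded as an operator on $L^2[-15,15]$. For these two orders the pair $(o,o')$ determines the fine labels, so $\Gamma$ is the distribution function of a nonzero signed measure. Hence $\Gamma\ne0$, and the trace is positive.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
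Counting the Hamiltonian cycles of a directed graph is \#P-complete \cite{Valiant2}. Replace each vertex $x$ by a path $x_1x_2x_3x_4$ and each arc $(x,y)$ by an edge $x_4y_1$. The result is a bipartite graph with equal parts and the same number of Hamiltonian cycles. So it suffices to count the Hamiltonian cycles of a graph $\mathcal G$ as in Section~\ref{sec-ham}. We may assume that $r=2h\ge r_0$.

Choose the constant $A\ge10^5$ so that $4/A\le\min(\varepsilon,\varepsilon_0)$. For the function $w$ of Section~\ref{sec-ham}, the points in the support of \eqref{eq-integer} differ by a factor of at most $1+4/A$. They are bounded by a polynomial in $h$ whenever $S$ is. The same holds for $w_\omega(v)=\omega^vw(v)$, where $\omega$ is a positive integer of polynomial size, and the values of $w_\omega$ have polynomially many digits.

By Lemmas~\ref{lem-load} and~\ref{lem-extract}, with point masses as the $B_i$, the restricted oracle gives $\Lambda_n$ at these measures to any polynomial number of bits. By Lemma~\ref{lem-poly}, rounding gives the exact values. Then \eqref{eq-coeff} gives $Z_n(w_\omega)$.

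The quantity $Z_n(w_\omega)$ is a polynomial in $\omega$ of degree at most $n\max\operatorname{supp}w$. By interpolation we find its coefficient of $\omega^{r\ell}$, which equals
\[
Y(S,R,m,m')\int_\RR\psi_3(y)^r\,dy.
\]
The integral is positive because $r$ is even.

Do this for all $m,m'\in\{1,\dots,N\}$, all $R\in\{40,\dots,40+2r\}$, and $2r+1$ consecutive values of $S$ starting at $10N^3(40+2r)$. By Proposition~\ref{prop-ham}, interpolation in these four variables gives the number of Hamiltonian cycles of $\mathcal G$ times a positive constant that depends only on $h,A,\nu$. The constant is found by running the same procedure on the cycle with $2h$ vertices. There are polynomially many oracle calls, and all numbers have polynomially many digits.
\end{proof}

\section{The M/PH/$r$ queue with random resetting}\label{sec-PH}

The reduction above uses exact coincidences between service completions. These have probability zero for phase-type service, but they can be recovered by one more interpolation. Write $\operatorname{Erl}(k,\theta)$ for the law of the sum of $k$ independent exponential variables of rate $\theta$. A mixture of $\operatorname{Erl}(1,\theta),\dots,\operatorname{Erl}(m,\theta)$ is a phase-type law with $m$ phases.

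\begin{theorem}\label{thm-PH}
The following problem is \#P-hard: given $r$, $b$, rationals $\lambda,\theta>0$, and the list of rational weights of a mixture $B=\sum_{k=1}^mp_k\operatorname{Erl}(k,\theta)$ with $\rho<1$, compute $f(r,\lambda,B)$ to $b$ bits.
\end{theorem}

We first approximate a shifted Erlang law by a signed combination of Erlang laws. For $L\ge1$, write $\|\beta\|_L=\int e^{x/L}\,|\beta|(dx)$.

\begin{lemma}\label{lem-erlang}
Let $M\ge200$ be a multiple of $100$. Let $v$ and $\theta$ be rationals with
\[
L\le v\le(1+10^{-4})L,\qquad(1-10^{-4})L\le M/\theta\le L.
\]
Let $\mu_v$ be the law of $v+(X-M)/\theta$, where $X$ has law $\operatorname{Erl}(M,1)$. In time polynomial in $M$ and the lengths of $v$ and $\theta$, one can compute a rational linear combination $\tilde\mu_v$ of the laws $\operatorname{Erl}(k,\theta)$, $k\le2M$, that has total mass one and satisfies
\[
\|\tilde\mu_v-\mu_v\|_L\le C_0e^{-M/300},
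\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $d=v-M/\theta$, so that $0\le\theta d\le M/1000$. With $\zeta=\theta/(\theta+s)$ and $y=1-\zeta$, the Laplace transform of $\mu_v$ is
\[
\zeta^Me^{-ds}=\zeta^Mg(y),\qquad g(y)=\exp\Big(-\frac{\theta d\,y}{1-y}\Big).
\]
On $|y|\le1/2$ we have $|g|\le e^{M/1000}$. So the Taylor coefficients of $g$, which are rational, satisfy $|g_k|\le2^ke^{M/1000}$. Let $\tilde g$ be the Taylor polynomial of degree $J=M/100$, and let $\tilde\mu_v$ be the signed measure with transform $\zeta^M\tilde g(1-\zeta)$. It has mass one. The absolute values of its Erlang coefficients have sum at most $4^{J+1}e^{M/1000}\le e^M$.

For imaginary $s$ we have $|\zeta|^2+|y|^2=1$ and $|g(y)|=1$. If $|y|\le1/4$, then $|g-\tilde g|\le2^{-J}e^{M/1000}$. If $|y|>1/4$, then $|\zeta|^2\le15/16$ and $|\tilde g|\le2^{J+1}e^{M/1000}$. In both cases
\[
|\zeta^M(g-\tilde g)|\le4e^{-M/200}|\zeta|.
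\]
By Plancherel's theorem, the density of $\tilde\mu_v-\mu_v$ has $L^2$ norm at most $4\sqrt\theta\,e^{-M/200}$. Since $\theta L\le2M$, the interval $[0,20L]$ contributes $O(\sqrt M e^{-M/200})$ to $\|\tilde\mu_v-\mu_v\|_L$.

Under $\mu_v$ and under each Erlang law used, the mean of $e^{\theta x/2}$ is at most $4^M$. Since $\theta L\ge M$, the rest of the half-line contributes at most $2e^M4^Me^{20-10M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-PH}]
By the proof of Theorem~\ref{thm-main}, it suffices to compute $\Lambda_n(\beta)$ exactly for $\beta=\sum_vc_v\delta_v$, where the $c_v$ are integers with sum zero, the $v$ are integers in $[L,(1+10^{-4})L]$, and $L$ is an integer given in unary. In this proof, the factors $2^{\poly}$ do not depend on $M$.

For rational $x\in[1-10^{-4},1]$, take $\theta=M/(Lx)$, and put
\[
\beta^x=\sum_vc_v\mu_v,\qquad\tilde\beta^x=\sum_vc_v\tilde\mu_v.
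\]
The measure $\tilde\beta^x$ has mass zero. So Lemma~\ref{lem-extract}, with Erlang laws as the $B_i$ and $D=4L$, computes $\Lambda_n(\tilde\beta^x)$ to any polynomial number of bits.

We have $\Phi(V)\le(n+1)L^{n+1}\prod_je^{V_j/L}$, and the norms $\|\mu_v\|_L$ are bounded by an absolute constant. Replacing one factor of the product measure at a time and using Lemma~\ref{lem-erlang}, we get
\begin{equation}\label{eq-PH1}
|\Lambda_n(\tilde\beta^x)-\Lambda_n(\beta^x)|\le2^{\poly}e^{-M/300}.
\end{equation}

Let $X_1,\dots,X_n$ be independent with law $\operatorname{Erl}(M,1)$, and put $U_j=L(X_j/M-1)$. Then
\[
\Lambda_n(\beta^x)=\sum_{v_1,\dots,v_n}\prod_jc_{v_j}\,\E\,\Phi(v+xU).
\]
Let $\Pi(x)$ be the same expression with the expectation conditioned on $\max_j|U_j|\le\eta_0$. By the Chernoff bound, this event fails with probability at most $2n\exp(-M\eta_0^2/(8L^2))$. Once this is below $1/2$, the Cauchy--Schwarz inequality gives
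\begin{equation}\label{eq-PH2}
|\Lambda_n(\beta^x)-\Pi(x)|\le2^{\poly}\exp\big(-M\eta_0^2/(16L^2)\big).
\end{equation}

By Lemma~\ref{lem-poly}, $\Pi$ is a polynomial of degree at most $n+1$ on $[0,1]$, and $\Pi(0)=\Lambda_n(\beta)$. Extrapolating to $0$ from $n+2$ equally spaced points of $[1-10^{-4},1]$ multiplies the errors by at most $2^{\poly}$. In view of \eqref{eq-PH1} and \eqref{eq-PH2}, a polynomially large $M$ makes the final error smaller than $1/(2(n+1)!)$. Rounding gives $\Lambda_n(\beta)$.
\end{proof}

\section{The M/G/$r$ queue with a fixed number of servers}\label{sec-fixed}

We now let $B$ be a finitely supported law on the positive integers, given by a list of its atoms in binary together with their rational probabilities. For $r=1$ and $q=0$, both performance measures are rational functions of $\lambda$ and the first two moments of $B$.

\begin{theorem}\label{thm-fixed}
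For every fixed $r\ge2$, the following problem is \#P-hard: given $b$, a rational $\lambda$, and a law $B$ in this binary format with $\rho<1$, compute $f(r,\lambda,B)$ to $b$ bits.
\end{theorem}

\begin{proof}
The running time in Lemma~\ref{lem-extract} is polynomial in $\log D$. So, by Lemma~\ref{lem-poly} and \eqref{eq-coeff}, the oracle gives $Z_n(w)$ exactly for integer-valued $w$ with support written in binary.

We reduce from the permanent of a nonzero $h\times h$ matrix $\mathsf A$ of zeros and ones, $h\ge3$, which is \#P-complete \cite{Valiant1}. Put
\[
o_{ij}=(h+1)^{i-1}+(h+1)^{h+j-1},\qquad\Sigma=\sum_{k=0}^{2h-1}(h+1)^k,\qquad L=10h\,h!\,\Sigma.
\]
A sequence of $h$ numbers $o_{ij}$ has sum $\Sigma$ exactly when it uses each row and each column once. Give weight $1$ to each \emph{short} length $L+o_{ij}$ with $\mathsf A_{ij}=1$, and weight $\omega$ to the \emph{long} length $\ell_0=hL+\Sigma$. Take $n=r-1+h$, and find the coefficient of $\omega^{r-1}$ in $Z_n(w)$ by interpolation.

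A packing that contributes to this coefficient has $r-1$ long jobs and $h$ short ones. Some chain has no long job, so the common total is at most $h(L+\Sigma)<\ell_0+L$. Hence each long job forms a chain by itself, the total is $\ell_0$, and the remaining chain consists of all the short jobs. There are thus $r\,h!\operatorname{per}\mathsf A$ such packings. Each carries the factor
\[
\int_\RR\psi_1^{r-1}\psi_h\,dy=\frac{2\,(r\psi_h(0)+\psi_h(1))}{r(r+1)}.
\]
This is nonzero, since $|\psi_h(0)|=\binom{2h-2}{h-1}>\binom{2h-2}{h}=|\psi_h(1)|$.

The $j$th node lies in $[jL,j(L+\Sigma)]$, and $\ell_0$ lies in $[hL,h(L+\Sigma)]$. The integral \eqref{eq-Vol} is nondecreasing in the nodes and the total, and it is homogeneous in them of degree less than $h$. So all these packings have $\Vol(\bc)\in[c,c(1+\Sigma/L)^h]$, with $c>0$ independent of $\mathsf A$.

Divide the coefficient for $\mathsf A$ by the coefficient for the identity matrix. The ratio is within a factor $(1+\Sigma/L)^h\le\exp(1/(10\,h!))$ of $\operatorname{per}\mathsf A$. As $\operatorname{per}\mathsf A\le h!$, the permanent is the integer nearest to this ratio.
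\end{proof}

\section{Concluding Remarks}\label{sec-conc}

Unless $\mathrm{FP}=\#\mathrm P$, the series of \cite{HPSS} for the multi-server queue cannot be summed to high precision in polynomial time, even for Poisson arrivals, and the same is true without resetting. Three questions remain. First, our reductions use a number of digits that grows polynomially with the instance, so they say nothing against simulation or approximations with a fixed error. Second, Theorem~\ref{thm-main} allows the traffic intensity to vary in an interval, and we have not treated a single prescribed value. The instances in Theorems~\ref{thm-PH} and~\ref{thm-fixed} are lightly loaded. Third, the proof of Theorem~\ref{thm-PH} uses phases in series, and it does not cover hyperexponential service times.

\section{Appendix: Additional Proofs for Section~\ref{sec-main}}\label{sec-app}

\begin{proof}[Proof of Lemma~\ref{lem-poly}]
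Put $V=v+\eta\xi$, $t_{n+1}=0$ and $T=|v|+n$. Use the second form of \eqref{eq-Phi}, restricted to $t_1>-T$. By \eqref{eq-rec}, each starting or completion time is an arrival time plus a sum of distinct service times. So the two indicators are determined by the signs of
\[
t_i-t_j-\epsilon\cdot V,\qquad1\le i,j\le n+1,\quad\epsilon\in\{-1,0,1\}^n.
\]
For $i=j$, these signs are constant for $\eta\in(0,\eta_0]$. The conditions with $i\ne j$, together with $t_1-t_{n+1}\ge-T$, cut the domain into polytopes.

A vertex of one of these polytopes solves $n$ independent equations, each of which prescribes a difference $t_i-t_j$. The pairs $\{i,j\}$ form a spanning tree of $\{1,\dots,n+1\}$. Each coordinate of the solution is therefore an integer plus $\eta$ times a constant of modulus at most $n^2$. At this solution, any of the affine functions defining the polytopes equals an integer plus $\eta$ times a constant of modulus at most $3n^2$. Its sign is constant for $\eta\in(0,\eta_0]$.

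Thus each polytope has the same face lattice for all these $\eta$, and its vertices are affine in $\eta$. Triangulate it without new vertices by a rule that depends only on the face lattice and a fixed ordering of the vertices, for instance by pulling the vertices in that order. The volume of each simplex is a determinant of constant sign divided by $n!$. The integral of $(-t_n)^\nu$ over the simplex is its volume times the average of $(-t_n)^\nu$ over its $n+1$ vertices. This proves that $\Phi(v+\eta\xi)$ is a polynomial of degree at most $n+1$ on $(0,\eta_0]$.

The identity extends to $\eta=0$ by dominated convergence, since $F$ and $F'$ are continuous in $V$ and are nonzero for almost every $t$. Finally, for $\xi=0$ all the vertices are integral, so $(n+1)!\,\Phi(v)$ is an integer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-load}]
Choose rationals $x_0<x_1$ in $I$, and $\varepsilon_0>0$ with $x_0/(1+\varepsilon_0)\in I$. Put $x=\lambda D/r$. If $x\in[x_0,x_1]$, then $\rho\in I$. Rescale time so that the service times are at most $1$ and the arrival rate is $rx$. This divides $f$ by $D^\nu$. We show that $f$ is analytic and bounded in a complex neighborhood of $0\le x\le x_1$, uniformly in $B$ and in large $r$. We then continue it numerically.

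\emph{Step 1: the support of $\Delta$.}
Suppose that $\Delta(t,V)\ne0$ for $n$ jobs, and add a job $n+1$ with $t_{n+1}=0$. Say that job $j$ \emph{waits at time $y$} if $t_j\le y<s_j$. Job $n+1$ waits at time $0$.

Every interval $[y,y+1]\subset[t_1,0]$ contains a time at which some job waits. Otherwise all jobs that arrive by time $y$ leave by time $y+1$, and all jobs that arrive in $(y,y+1]$ start at once. The same then holds with job $1$ deleted, so the two systems agree from time $y+1$ on, and $\Delta=0$.

The starting times are nondecreasing, so $s_j\le\max(t_j,s_{j-r}+1)$ for $j>r$. Iterating, we see that if job $j$ waits at time $y$, then $t_{j-kr}>y-k$ for some $k\ge1$. The interval $(y-k,y]$ then contains $kr$ consecutive interarrival intervals.

Apply this at $y=0$. As long as $y-k-1\ge t_1$, choose a new time in $[y-k-1,y-k]$ at which some job waits, and repeat. Let $K$ be the sum of the numbers $k$ obtained. The intervals $(y-k,y]$ are disjoint. So there are $K$ disjoint groups of $r$ consecutive interarrival times whose total duration is less than $K$. Since $k+1\le2k$,
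\begin{equation}\label{eq-support}
-t_1<2K\le2n/r.
\end{equation}

\emph{Step 2: analyticity.}
Let $\gamma=x_1e^{1-x_1}<1$. For real $x\in(0,x_1]$, the Chernoff bound shows that $k$ specified interarrival times have sum less than $k/r$ with probability at most $\gamma^k$. If $K<n/(2r)$, then $-t_1<n/r$ by \eqref{eq-support}. Otherwise the groups contain at least $n/2$ interarrival times. The number of possible choices of groups is at most $\sum_{K\le n/r}\binom nK\le(er)^{n/r}$. Hence, if $r_0$ is large enough in terms of $x_1$,
\[
\PP(\Delta\ne0)\le\gamma^n+(er)^{n/r}\gamma^{n/2}\le2\gamma^{n/3}.
\]
Since $\Delta\le n$, we get $a_n(x)\le2n\gamma^{n/3}$.

Formula \eqref{eq-series} defines $a_n$ as an entire function of $x$. By \eqref{eq-support} and the positivity of $\Delta$, for complex $z$ and real $x\in(0,x_1]$,
\[
|a_n(z)|\le\Big(\frac{|z|}{x}\,e^{2|z-x|}\Big)^na_n(x).
\]
Let $\Omega$ be the set of $z$ for which the expression in parentheses is less than $\gamma^{-1/6}$ for some $x\in(0,x_1]$. It is open and contains $[0,x_1]$. On $\Omega$, the series \eqref{eq-series} converges uniformly and is bounded by $C_1=\sum_n2n\gamma^{n/6}$. Both $\Omega$ and $C_1$ depend only on $x_1$. By Cauchy's estimate, there is a constant $\delta>0$ such that
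\[
|f^{(k)}(x)|\le C_1\,k!\,\delta^{-k},\qquad0\le x\le x_1,\quad k\ge0.
\]

\emph{Step 3: continuation.}
Fix a rational $d>0$ with $d\le\min(\delta/8,x_1-x_0)$ such that $x_0/d$ is an integer. Suppose that $f$ can be computed in polynomial time on an interval $[y,y+d]\subset[d,x_1]$. Interpolate it at $k$ equally spaced points of this interval. On $[y-d,y]$ the interpolation error is at most $C_1(2d/\delta)^k\le C_14^{-k}$, and errors in the data are multiplied by at most $k(2k)^k$. Taking $k=b+O(1)$ shows that $f$ can be computed in polynomial time on $[y-d,y]$.

Start from $[x_0,x_0+d]$, where the oracle applies, and repeat this step $x_0/d$ times. This number is a constant, so $f$ can be computed in polynomial time on $(0,x_1]$. If $r_0\ge1/x_1$, this range includes every original arrival rate $\lambda\le1/D$.
\end{proof}

\end{document}
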